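# A Szegő theorem for Toeplitz matrices with exponentially growing entries

Claude

*Autonomous unpublished manuscript*

*Abstract*

For $\rho>1$ the Kac–Murdock–Szegő matrix $[\rho^{|j-k|}]$ has no symbol, yet all but two of its eigenvalues follow the analytic continuation of the symbol. We determine what happens for Hermitian Toeplitz matrices $[a_{j-k}]$ whose generating function $f(z)=a_0/2+\sum_{k\ge1}a_kz^k$ converges near the origin and continues, possibly as a multivalued function, to a neighborhood of the closed unit disc with finitely many singular points. This covers all algebraic and all convergent holonomic $f$. Cut the disc so that $f$ becomes single-valued and the inner radius at the origin is as large as possible. We prove that Szegő's formula holds with the harmonic measure of the cut disc in place of Lebesgue measure. The harmonic measure of the cuts is the limiting proportion of exponentially large eigenvalues, and it is positive exactly when $f$ branches inside the disc. We also find the distribution of the growth rates of these eigenvalues. For non-Hermitian matrices whose two triangular parts satisfy the same assumption, we find the limiting distribution of the singular values.

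## 1. Introduction

Given a power series $f(z)=\sum_{k\ge0}f_kz^k$, put

$$L_n(f)=\begin{bmatrix}f_0&0&\cdots&0\\ f_1&f_0&\cdots&0\\ \vdots&\vdots&\ddots&\vdots\\ f_{n-1}&f_{n-2}&\cdots&f_0\end{bmatrix}.\tag{1.1}$$

Given an integrable function $b$ on the unit circle $\mathbb T$, with Fourier coefficients $b_k$, put $T_n(b)=[b_{j-k}]_{j,k=1}^n$. Our main subject is the Hermitian Toeplitz matrix

$$H_n=L_n(f)+L_n(f)^*+T_n(b),\qquad b\text{ real}.\tag{1.2}$$

Every Hermitian Toeplitz matrix has this form, even with $b=0$. For real $\rho$, the choice $b=0$ and $f(z)=\frac12(1+\rho z)/(1-\rho z)$ gives the Kac–Murdock–Szegő matrix $K_n(\rho)=[\rho^{|j-k|}]$ of [1].

When $f=0$, the eigenvalues $\lambda_j$ of $H_n$ obey Szegő's theorem [2]:

$$\frac1n\sum_{j=1}^nF(\lambda_j)\to\int_{\mathbb T}F(b)\,dm,\qquad F\in C_0(\mathbb R).\tag{1.3}$$

Here $m$ is normalized arc length, and $C_0$ denotes the continuous functions that vanish at infinity. The theorem of Parter [3] and Avram [4] is the analogue for singular values. Both hold for all integrable symbols [5].

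Much less is known when the entries grow, so that there is no symbol. Extreme eigenvalues for polynomially growing entries are studied in [6]. Exponentially growing entries have been treated when the generating function is rational, by Day [7] and by Trench [8], [9]. In Trench's Hermitian matrices, a bounded number of eigenvalues escape and the others follow (1.3), with the analytically continued symbol. Fikioris [10] analyzed this effect in detail for $K_n(\rho)$. He showed that for $\rho>1$ at most two eigenvalues, which he called extraordinary, leave the range of the continued symbol; see also [11] for complex $\rho$. It is natural to ask whether the continued symbol always governs the spectrum, and how many eigenvalues are extraordinary in general. A pole perturbs the matrix by bounded rank, so rational examples say little about either question.

We answer both questions for (1.2), at the level of limiting distributions, when $f$ belongs to the following class $\mathcal A$. The series $f$ converges near $0$, and there are $R>1$ and a finite set $\Sigma\subset\{0<|z|\le1\}$ such that $f$ continues analytically along every path in $\{0<|z|<R\}\setminus\Sigma$ that starts near $0$. The class contains all algebraic power series, and all convergent series whose coefficients satisfy a linear recurrence with polynomial coefficients.

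Let $\mathbb D$ be the open unit disc. Among the finitely connected domains $D$ with $0\in D\subset\mathbb D$ in which $f$ is single-valued and holomorphic, take one whose inner radius at $0$ is largest. Let $\omega$ be its harmonic measure at $0$. We prove that

$$\frac1n\sum_{j=1}^nF(\lambda_j)\to\int_{\mathbb T}F(2\operatorname{Re}f+b)\,d\omega,\qquad F\in C_0(\mathbb R),\tag{1.4}$$

where $f$ denotes the branch defined in $D$. The missing mass $\omega(\mathbb D)$ sits on the cuts, and it is the proportion of exponentially large eigenvalues. Thus a single branch point in $\mathbb D$ raises the number of such eigenvalues from $O(1)$ to a positive fraction of $n$, and it changes the law of the remaining ones. If $a_k$ is the $|k|$th Catalan number, for example, the fraction is $\frac2\pi\arcsin\frac35$.

Extremal domains of this kind come from rational approximation, through the work of Stahl [12], Gonchar and Rakhmanov [13], and Buslaev [14]. The closest results there concern two-point Padé approximants [14], [15] and the singular values of a fixed Hankel operator [16]. We know of no earlier limit theorem for the spectrum of (1.2) when $f$ branches in $\mathbb D$. Our proofs use the symmetry of extremal cuts discovered by Stahl, but not the convergence theory of Padé approximants.

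Section 2 constructs the cuts, and Section 3 collects some linear algebra. Section 4 contains the main step: a trapezoidal rule along the cuts splits off the exponentially large part of $L_n(f)$. Section 5 proves (1.4) and finds the growth rates of the large eigenvalues. Section 6 treats singular values of non-Hermitian matrices, and Section 7 gives closed formulas for one branch point.

Throughout, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert–Schmidt norms, $dA$ is area measure, and "q.e." means outside a set of capacity zero. For $v\in H_0^1(\mathbb D)$, a measure $\nu$ on $\mathbb D$, and $\xi\in\mathbb T$, we write

$$\|v\|_\nabla^2=\frac1{2\pi}\int_{\mathbb D}|\nabla v|^2dA,\qquad G(z,x)=\log\left|\frac{1-\bar xz}{z-x}\right|,\qquad \widehat\nu(\xi)=\int\frac{1-|x|^2}{|\xi-x|^2}\,d\nu(x).$$

Two known facts will be needed. The first is classical balayage [17]. Let $D\subset\mathbb D$ be a finitely connected domain containing $0$, and let $G_D$ be its Green function with pole at $0$, extended by zero. The inner radius $r(D)$ is defined by $G_D(z)=\log(r(D)/|z|)+o(1)$ as $z\to0$. Let $\omega$ be harmonic measure at $0$, and let $\nu=\omega|_{\mathbb D}$. Then $v=\log(1/|z|)-G_D$ equals $\int G(\cdot,x)\,d\nu(x)$ q.e. It is the unique function of least norm in $H_0^1(\mathbb D)$ that is at least $\log(1/|z|)$ q.e. on $\mathbb D\setminus D$. Moreover,

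$$\|v\|_\nabla^2=\int\log\frac1{|x|}\,d\nu(x)=\log\frac1{r(D)},\qquad d\omega|_{\mathbb T}=w\,dm,\quad w=1-\widehat\nu.\tag{1.5}$$

The second is Šverák's theorem [18], in the following form (see [19, Ch. 4]). Let $\Omega_j\subset\mathbb D$ be open sets such that the compact sets $\overline{\mathbb D}\setminus\Omega_j$ have a bounded number of components and converge in the Hausdorff metric to $\overline{\mathbb D}\setminus\Omega$. Then every weak $H^1$ limit of functions $h_j\in H_0^1(\Omega_j)$ belongs to $H_0^1(\Omega)$.

## 2. Extremal domains; structure of the cuts

Fix $f\in\mathcal A$, and put $\psi_t(z)=\log(1/|z|)-t$ for $t\ge0$. The parameter $t$ will correspond to eigenvalues of size $e^{tn}$.

**Definition 2.1** A finitely connected domain $D$ with $0\in D\subset\mathbb D$ is *admissible* if $f$ extends to a single-valued holomorphic function in $D$. It is *extremal* if it maximizes $r(D)$ among admissible domains. A *$t$-pair* $(D,v)$ consists of an admissible $D$ and a real $v\in H_0^1(\mathbb D)$ with $v\ge\psi_t$ q.e. on $\mathbb D\setminus D$. It is *minimal* if it attains

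$$\mathcal E(t)=\inf\{\|v\|_\nabla^2:(D,v)\text{ is a }t\text{-pair}\}.\tag{2.1}$$

By (1.5), $D$ is extremal iff it belongs to a minimal $0$-pair, and then $\mathcal E(0)=\log(1/r(D))$. We will repeatedly use the identity

$$\int_{\mathbb D}\nabla\psi_t\cdot\nabla h\,dA=0\qquad\text{if }h\in H_0^1(\mathbb D)\text{ vanishes near }0.\tag{2.2}$$

**Lemma 2.2** A minimal $t$-pair exists for every $t\ge0$.

*Proof:* Pairs exist, since a small disc is admissible. Let $(D_j,v_j)$ be a minimizing sequence. Remove $\Sigma$ from $D_j$, and then fill every hole that does not meet $\Sigma$. By the monodromy theorem, $D_j$ remains admissible. Now $\Gamma_j=\overline{\mathbb D}\setminus D_j$ has at most $\#\Sigma+1$ components, each of which meets $\Sigma\cup\mathbb T$.

If $\Gamma_j$ contains a point of modulus $e^{-2M}$ with $M$ large, then it contains a continuum in $\{|z|\le e^{-M}\}$ of diameter at least $e^{-M}/2$. This continuum has capacity at least $\mathrm{const}/M$ relative to $\mathbb D$, and $v_j\ge M-t$ q.e. on it. Hence $\|v_j\|_\nabla^2\ge\mathrm{const}\,(M-t)^2/M$. It follows that all $\Gamma_j$ avoid a fixed disc $\{\psi_t>M_0\}$.

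Pass to a subsequence such that $\Gamma_j\to\Gamma$ in the Hausdorff metric and $v_j\to v$ weakly. The component $D$ of $\mathbb D\setminus\Gamma$ that contains $0$ is finitely connected. It is admissible, because each loop in $D$ lies in $D_j$ for large $j$.

The functions $(\min(\psi_t,M_0)-v_j)^+$ belong to $H_0^1(D_j)$. By Šverák's theorem, $(\min(\psi_t,M_0)-v)^+\in H_0^1(\mathbb D\setminus\Gamma)$. Let $h$ be this function on the components of $\mathbb D\setminus\Gamma$ other than $D$, extended by zero. Then $(D,v+h)$ is a $t$-pair, and (2.2) gives $\|v+h\|_\nabla^2=\|v\|_\nabla^2-\|h\|_\nabla^2\le\mathcal E(t)$. □

**Theorem 2.3** Let $(D,v)$ be a minimal $t$-pair, and put $E=\mathbb D\setminus D$ and $u=\psi_t-v$. There is a finite set $S$, with $\Sigma\subset S\subset\overline{\mathbb D}\setminus\{0\}$, for which the following hold.

(i) The function $v$ is continuous on $\overline{\mathbb D}$, and $v=\int G(\cdot,x)\,d\nu(x)$ for a positive measure $\nu$ on $E$. We have $\widehat\nu\le1$, so that $\nu(\mathbb D)\le1$. Also, $u=0$ on the support of $\nu$ in $\mathbb D$.

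(ii) We have $u\le0$ on $E\setminus S$. If $t=0$, then $\overline E\cap\mathbb T\subset S$.

(iii) Each point of $\operatorname{supp}\nu\setminus S$ has a neighborhood $U\subset\mathbb D\setminus(S\cup\{0\})$, called a *box*, with a conformal map $\zeta$ onto a rectangle symmetric about the real axis, such that

$$u=\pi|\operatorname{Im}\zeta|,\qquad E\cap U=\{\operatorname{Im}\zeta=0\},\qquad d\nu=|d\zeta|\ \text{ on }E\cap U.\tag{2.3}$$

The continuations $f_\pm$ of $f$ from $\{\pm\operatorname{Im}\zeta>0\}$ to $U$ are distinct.

*Proof:* Adding test functions to $v$ shows that $v$ is harmonic in $D$ and superharmonic in $\mathbb D$, hence nonnegative. For $h=(v-\psi_0)^+$, the pair $(D,v-h)$ is a $t$-pair, and $\|v-h\|_\nabla^2=\|v\|_\nabla^2-\|h\|_\nabla^2$ by (2.2). Therefore $v\le\psi_0$, that is, $u\ge-t$.

Extend $u$ to $\mathbb C\setminus\{0\}$ by $u(1/\bar z)=u(z)$, and put $\Psi=(\partial u/\partial z)^2$. Let $\Sigma^*$ be the reflection of $\Sigma$ in $\mathbb T$. Let $\alpha$ be a smooth vector field with compact support in $\mathbb C\setminus(\Sigma\cup\Sigma^*\cup\{0\})$, and let $\Phi_s$ be its flow. Replacing $u$ by $u\circ\Phi_s^{-1}$ changes its Dirichlet integral by $s\,\ell(\alpha)+O(s^2)$, where

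$$\ell(\alpha)=-8\operatorname{Re}\int\Psi\,\bar\partial\alpha\,dA.$$

If $\alpha$ is invariant under reflection, then $\Phi_s$ preserves $\mathbb D$. By the monodromy theorem, $(\Phi_s(D\setminus\Sigma),\psi_t-u\circ\Phi_s^{-1})$ is then a $t$-pair, so minimality and (2.2) give $\ell(\alpha)=0$. Since $\ell$ takes the same value on a field and on its reflection, $\ell$ vanishes identically.

By Weyl's lemma, $\Psi$ is holomorphic off $\Sigma\cup\Sigma^*\cup\{0\}$. Being locally integrable away from $0$, it has at most simple poles on $\Sigma\cup\Sigma^*$. Also $\Psi\sim1/(4z^2)$ at $0$. Let $S$ consist of $\Sigma$, the zeros of $\Psi$ in $\overline{\mathbb D}$, and the isolated points of $E$. This set is finite.

Since $|\nabla u|=2|\Psi|^{1/2}$ is locally in $L^3$ on $\mathbb C\setminus\{0\}$, the function $u$ is continuous there. Thus $v$ is a continuous superharmonic function that vanishes on $\mathbb T$, and it is the Green potential of its Riesz measure $\nu$. Divide $v(s\xi)\le\log(1/s)$ by $\log(1/s)$ and let $s\to1$. Fatou's lemma gives $\widehat\nu(\xi)\le1$.

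Every nonisolated point of $E$ lies on a nondegenerate continuum in $E$, so $u\le0$ there by continuity. On the open set $\{u<0\}$ we may vary $v$ in both directions, so $v$ is harmonic on that set. As $\nu$ has no atoms, we obtain (i) and the first part of (ii). Note also that $u$ is subharmonic across $\mathbb T$, where it takes its minimum value $-t$.

Let $z_0\in\overline{\mathbb D}\setminus(S\cup\{0\})$. Choose a local coordinate $\zeta$ with $\zeta(z_0)=0$ and $\Psi=-\pi^2\zeta'^2/4$. In this coordinate, $\nabla u=(0,\pm\pi)$ almost everywhere. In a small rectangle, $u$ is therefore a function of $\operatorname{Im}\zeta$ alone. It is convex, because $u$ is subharmonic. So near $z_0$, either $u$ is harmonic with nonzero gradient, or $u=u(z_0)+\pi|\operatorname{Im}\zeta|$.

For $z_0\in\mathbb T$ the second alternative holds, and $\{\operatorname{Im}\zeta=0\}$ is an arc of $\mathbb T$. If $t=0$, then $u>0$ in $\mathbb D$ near $z_0$, which completes (ii). For $z_0\in\operatorname{supp}\nu$ the second alternative holds with $u(z_0)=0$. Then (2.3) follows from $\Delta u=2\pi\nu$ and (ii).

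Finally, suppose $f_+\equiv f_-$. After shrinking $U$, the domain $D\cup U$ is admissible. Replacing $v$ in $U$ by the harmonic function with the same boundary values gives a $t$-pair of smaller norm, a contradiction. □

By (ii), the branch of $f$ in an extremal domain extends analytically across $\mathbb T\setminus S$. Values of $f$ on $\mathbb T$ will always refer to this branch.

**Remark 2.4** The first identity in (2.3) is Stahl's symmetry property. The scheme of Hausdorff limits followed by interior variations is that of Perevoznikova and Rakhmanov; see [20], [21]. We have included proofs because we need the level $t$ and the boundary $\mathbb T$. We do not use Stahl's existence theorem for arbitrary germs, in whose proof Komlov [22] found a gap.

## 3. Projections associated with Blaschke products; perturbation lemmas

We identify $\mathbb C^n$ with the space $\mathcal P_n\subset H^2\subset L^2(m)$ of polynomials of degree less than $n$, and denote the projection onto $\mathcal P_n$ by $P_n$. Matrices are extended by zero to $L^2(m)$. A bounded function $\varphi$ also denotes multiplication by $\varphi$, so that $T_n(\varphi)=P_n\varphi P_n$. The antiunitary involution $Jh=z^{n-1}\bar h$ preserves $\mathcal P_n$, and $J\varphi J=\bar\varphi$.

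We write $A_n\simeq A_n'$ if $\|A_n-A_n'\|_2^2=o(n)$, and often suppress the index $n$. We apply this notation only to uniformly bounded operators of rank $O(n)$. It then implies that the traces differ by $o(n)$.

A sequence of finite Blaschke products $B_n$ has *density* $\beta$ if $|B_n'|/n\to\beta$ uniformly on $\mathbb T$. We denote by $\Pi$ the projection onto $H^2\ominus B_nH^2$, and put $\Pi'=J\Pi J$. For example, $B_n=z^{\lfloor yn\rfloor}$ has density $y$, with $\Pi=P_{\lfloor yn\rfloor}$.

**Lemma 3.1** Let $\Pi$ and $\tilde\Pi$ come from sequences with densities $\beta$ and $\tilde\beta$, and let $\varphi\in L^\infty(\mathbb T)$.

(i) $\varphi\Pi\simeq\Pi\varphi$.

(ii) $\frac1n\operatorname{tr}(\varphi\Pi\tilde\Pi)\to\int\varphi\min(\beta,\tilde\beta)\,dm$. In particular, $\frac1n\operatorname{tr}(\varphi\Pi)\to\int\varphi\beta\,dm$.

(iii) $\Pi\tilde\Pi\simeq\tilde\Pi\Pi$. If $\beta\le\tilde\beta$, both products are $\simeq\Pi$.

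(iv) If $\beta,\tilde\beta\le\frac12$, then $P_n\Pi\simeq\Pi$, $P_n\Pi'\simeq\Pi'$, and $\Pi\tilde\Pi'\simeq0$.

Statements (i)–(iii) also hold for $\Pi'$ and $\tilde\Pi'$.

*Proof:* The integral kernel of $\Pi$ is $k_n(z,\xi)=(1-B_n(z)\overline{B_n(\xi)})/(1-z\bar\xi)$. On $\mathbb T$, the derivative of $\arg B_n$ is $|B_n'|$. For $\xi=ze^{-is/n}$ with $|s|\le\pi n$, it follows that

$$\frac{|k_n(z,\xi)|}n\le\frac{\mathrm{const}}{1+|s|},\qquad \frac{k_n(z,\xi)}n\to\int_0^{\beta(z)}e^{isy}\,dy.$$

Since $dm(\xi)=ds/(2\pi n)$, dominated convergence and Parseval's formula give (ii). Likewise,

$$\frac1n\|\varphi\Pi-\Pi\varphi\|_2^2\le\mathrm{const}\int_{\mathbb R}\frac{\|\varphi-\varphi(e^{-is/n}\,\cdot)\|_{L^2}^2}{(1+|s|)^2}\,ds\to0,$$

which is (i). Let $\iota$ be the indicator of $\{\beta\le\tilde\beta\}$. By (i) and (ii),

$$\|\iota\Pi(I-\tilde\Pi)\|_2^2=\operatorname{tr}(\iota\Pi)-\operatorname{tr}(\iota\Pi\tilde\Pi)+o(n)=o(n).$$

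Similarly, $(1-\iota)\tilde\Pi(I-\Pi)\simeq0$. Taking adjoints and using (i), we see that both products in (iii) are $\simeq\iota\Pi+(1-\iota)\tilde\Pi$.

For (iv), let $h=\lfloor n/2\rfloor$. Then $P_h\Pi\simeq\Pi\simeq\Pi P_h$ by (iii), likewise for $\tilde\Pi$, and $P_hJP_hJ=0$. The primed statements follow by conjugation with $J$. □

Part (i) of the next lemma is the usual principle that perturbations of small rank and small norm do not affect distributions; cf. [5].

**Lemma 3.2** Let $F\in C_0(\mathbb R)$.

(i) There is a function $\varepsilon_F$, with $\varepsilon_F(\eta)\to0$ as $\eta\to0$, that has the following property. If $A,A'$ are Hermitian of order $n$ and $A-A'=R+N$, where $\operatorname{rank}R\le\eta n$ and $\|N\|\le\eta$, then $\|F(A)-F(A')\|_1\le\varepsilon_F(\eta)n$.

(ii) Let $A_n$ and $Z_n$ be Hermitian matrices, with $\|A_n\|$ bounded and with the nonzero eigenvalues of $Z_n$ tending uniformly to infinity in modulus. If $P$ projects onto $\ker Z_n$, then $\|F(A_n+Z_n)-PF(PA_nP)P\|\to0$.

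*Proof:* In each part, the functions $F$ with the stated property form a closed subalgebra of $C_0(\mathbb R)$. By the Stone–Weierstrass theorem, it suffices to take $F(x)=(x\pm i)^{-1}$. Then (i) follows from the resolvent identity. For (ii), write $A_n+Z_n\pm i$ in blocks with respect to $P$ and $I-P$. The inverse of the first diagonal block has norm at most $1$, and that of the second has norm $o(1)$. The block inversion formula gives the result. □

The *initial* and *final projections* of a matrix are the projections onto the orthogonal complement of its kernel and onto its range, respectively.

**Lemma 3.3** For $i=1,2$, let $Z^{(i)}$ be $n\times n$ matrices of rank $k_i$, whose nonzero singular values are at least $\ell_n$. Suppose that their initial projections $P^{(i)}$ and final projections $Q^{(i)}$ satisfy $P^{(1)}P^{(2)}\simeq0\simeq Q^{(1)}Q^{(2)}$. Obtain $Z$ from $Z^{(1)}+Z^{(2)}$ by replacing the singular values below $\ell_n/2$ by zero. Then this change has rank $o(n)$, and $\operatorname{rank}Z=k_1+k_2-o(n)$. The initial and final projections of $Z$ are $\simeq P^{(1)}+P^{(2)}$ and $\simeq Q^{(1)}+Q^{(2)}$.

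*Proof:* Let $k=k_1+k_2$. Placing the two singular value decompositions side by side gives $Z^{(1)}+Z^{(2)}=V\Lambda U^*$. Here $\Lambda\ge\ell_n$ is diagonal of order $k$, and $U^*U\simeq I_k\simeq V^*V$. So each of $U,V$ has $k-o(n)$ singular values that are at least $2^{-1/2}$, and the product has $k-o(n)$ that are at least $\ell_n/2$. Its rank is at most $k$, which proves the statements about ranks.

The initial projection of $Z$ is dominated by the projection $P$ onto the range of $U$, and their ranks differ by $o(n)$. Moreover,

$$\|P-P^{(1)}-P^{(2)}\|_2^2=\operatorname{rank}P-k+2\|P^{(1)}P^{(2)}\|_2^2=o(n).$$

The final projection is treated in the same way. □

## 4. Quadrature along the cuts; splitting of $L_n(f)$

A simple pole of $f$ in $\mathbb D$ contributes an exponentially large matrix of rank one to $L_n(f)$. This is the origin of the two large eigenvalues of $K_n(\rho)$. We now show that, above the threshold $e^{tn}$, the cuts behave like $\frac n2\nu(\mathbb D)$ simple poles.

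**Theorem 4.1** Let $f\in\mathcal A$, let $t\ge0$, and let $\nu$ be the measure of a minimal $t$-pair. For every $\eta\in(0,1)$ there exist $c>0$, a compact set $\gamma\subset\mathbb D$ with $\nu(\mathbb D\setminus\gamma)<\eta$, a continuous function $f_\eta$ on $\mathbb T$, and Blaschke products $B_n$ of density $\beta=\frac12\widehat{\nu|_\gamma}\le\frac12$, such that for large $n$

$$L_n(f)=T_n(f_\eta)+e^{tn}(Z_n+N_n)+R_n,\tag{4.1}$$

where:

(i) $\|N_n\|\le e^{-cn}$ and $\operatorname{rank}R_n\le C\eta n$, with $C$ independent of $\eta$ and $n$;

(ii) $f_\eta=0$ if $t>0$, and $m\{f_\eta\ne f\}<\eta$ if $t=0$;

(iii) $Z_n$ has rank $\frac n2\nu(\gamma)+O(1)$, its nonzero singular values are at least $e^{cn}$, and its initial and final projections are $\simeq\Pi$ and $\simeq\Pi'$.

*Proof:* We use the notation of Theorem 2.3. If $\nu=0$, the sets of boxes and nodes below are empty, and $Z_n=0$.

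*Step 1: Nodes.* The jumps $f_+-f_-$ have only countably many zeros, and $\nu$ has no atoms. We can therefore choose finitely many boxes with disjoint closures in $\mathbb D\setminus(S\cup\{0\})$, and a closed arc of $E$ in each, with two properties. The union $\gamma$ of the arcs satisfies $\nu(\mathbb D\setminus\gamma)<\eta$. The functions $\zeta'$ and $f_+-f_-$ are holomorphic and zero-free near the closure of each box. From now on, $U$ is the union of these boxes.

Call $x\in U$ a *node* if $\zeta(x)\in\frac2n\mathbb Z$, and let $X$ be the set of nodes on $\gamma$. Let $Y$ consist of the other nodes, together with points of $\operatorname{supp}\nu\setminus U$ chosen so that $\frac2n\sum_{x\in X\cup Y}\delta_x\to\nu$ weakly on $\overline{\mathbb D}$. This is possible by (2.3), and $\#Y\le\eta n$ for large $n$.

Let $B_n$ and $\mathcal B_n$ be the Blaschke products with zero sets $X$ and $X\cup Y$. Then $k=\#X=\frac n2\nu(\gamma)+O(1)$. Since $|B_n'(\xi)|=\sum_{x\in X}(1-|x|^2)/|\xi-x|^2$ on $\mathbb T$, the $B_n$ have the stated density. We claim that

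$$|\mathcal B_n(z)|\le e^{-nv(z)/2+o(n)},\qquad |B_n'(x)|\ge|\mathcal B_n'(x)|\ge e^{-nv(x)/2-o(n)},\tag{4.2}$$

locally uniformly in $z\in\mathbb D$ and uniformly in $x\in X$.

To see this, let $G_M=\min(G,M)$. Then $\frac2n\sum_{y\in X\cup Y}G_M(z,y)\to\int G_M(z,y)\,d\nu(y)$ locally uniformly. By Dini's theorem, the limit increases locally uniformly to $v(z)$ as $M\to\infty$. This gives the first bound.

For the second, we have $-\log|\mathcal B_n'(x)|\le\sum_{y\ne x}G(x,y)$. When $M$ is large, $G(x,y)>M$ only for nodes $y$ within $O(e^{-M})$ of $x$. The $j$th such node on either side is at distance at least $\mathrm{const}\cdot j/n$. Hence $\frac2n\sum_{y\ne x}(G-G_M)(x,y)=O(Me^{-M})$, and (4.2) follows.

Define $W:H^2\to\mathbb C^X$ and a norm $\|\cdot\|_*$ by

$$(Wp)_x=e^{nv(x)/2}p(x),\qquad\|p\|_*^2=\|p\|^2+\|Wp\|^2.$$

*Step 2: A subspace of small codimension.* Choose $\theta_1\in C_c^\infty(U)$ with $0\le\theta_1\le1$, equal to $1$ on an open neighborhood $U'$ of $\gamma$. Let $S_\delta$ be the union of the open discs of radius $\delta<1$ about the points of $S$. Take $\delta$ so small that the closure of $S_\delta$ misses $\overline U\cup\{0\}$, that $m(S_\delta\cap\mathbb T)<\eta$, and that $4\delta^{2\eta}\le|z|/e$ on $S_\delta$. Put

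$$\Gamma=\overline E\cup S\quad(t=0),\qquad\Gamma=\overline E\cup S\cup\{e^{-t}\le|z|\le1\}\quad(t>0).$$

Then $u\le0$ on $\Gamma\setminus S$. Choose $r_0\in(0,1)$ with $\overline U\subset\{|z|<r_0\}$. If $t>0$, require also that $r_0>e^{-t}$. If $t=0$, require also that $\Gamma\setminus S_\delta\subset\{|z|<r_0\}$, which Theorem 2.3(ii) permits.

The compact sets $\Lambda=\{|z|\le r_0\}\setminus U'$ and $\mathbb T\cup\gamma$ are disjoint. By Runge's theorem, there is a rational function $\chi$ with $|\chi|\le1$ on $\mathbb T\cup\gamma$ and $e\le|\chi|<\infty$ on $\Lambda$. Let $\chi_0$ be its denominator, and put $\varepsilon=\eta/\deg\chi$ and $l=\lfloor\varepsilon n\rfloor$. Let $V$ consist of the $p\in\mathcal P_n$ divisible by

$$\chi_0(z)^l\prod_{y\in Y}(z-y)\prod_{a\in S}(z-a)^{\lceil\eta n\rceil}.$$

For large $n$, the codimension of $V$ is at most $(\#S+3)\eta n$.

Let $p\in V$. The only poles of $p\chi^l/\mathcal B_n$ in $\overline{\mathbb D}$ are simple poles on $X$. For $z\in\Lambda$, Cauchy's formula reads

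$$\frac{p(z)\chi(z)^l}{\mathcal B_n(z)}=\frac1{2\pi i}\int_{\mathbb T}\frac{p(\xi)\chi(\xi)^l}{\mathcal B_n(\xi)}\frac{d\xi}{\xi-z}+\sum_{x\in X}\frac{p(x)\chi(x)^l}{\mathcal B_n'(x)(z-x)}.$$

With (4.2), this gives $|p(z)|\le e^{-nv(z)/2-\varepsilon n+o(n)}\|p\|_*$ on $\Lambda$. The maximum principle for $p/(z-a)^{\lceil\eta n\rceil}$ on $|z-a|\le1$ gives $|p(z)|\le\delta^{\eta n}2^n\|p\|$ on $S_\delta$. Since $\log(1/|z|)-v=u+t$, all $p,q\in V$ satisfy

$$|pqz^{-n}|\le e^{n(u+t-2\varepsilon)+o(n)}\|p\|_*\|q\|_*\ \text{ on }\Lambda,\qquad|pqz^{-n}|\le e^{-n}\|p\|\|q\|\ \text{ on }S_\delta.\tag{4.3}$$

*Step 3: The trapezoidal rule.* In each box, put

$$\tilde f=f_-+\frac{f_+-f_-}{1-e^{i\pi n\zeta}}.$$

This function has simple poles at the nodes. Its residue $\tau_x$ at a node $x$ has modulus $|f_+(x)-f_-(x)|/(\pi n|\zeta'(x)|)\ge\mathrm{const}/n$. By (2.3),

$$|\tilde f-f|\,e^{nu}=\frac{|f_+-f_-|}{|1-e^{\pm i\pi n\zeta}|}\le\mathrm{const}\left(1+\frac1{\operatorname{dist}(n\zeta,2\mathbb Z)}\right)\qquad\text{for }\pm\operatorname{Im}\zeta>0.$$

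Consequently,

$$\int_U|\tilde f-f|\,e^{nu}\,dA=O(1).\tag{4.4}$$

Choose a relative neighborhood $O$ of $\Gamma$ in $\overline{\mathbb D}$ so small that $0\notin\overline O$ and $u\le\varepsilon$ on $\overline O\setminus S_\delta$. If $t=0$, require also that $\overline O\setminus S_\delta\subset\{|z|<r_0\}$. Let $\theta$ be smooth, with $0\le\theta\le1$, equal to $0$ near $\Gamma$ and to $1$ outside $O$. Then $\theta f$, extended by zero, is smooth on $\overline{\mathbb D}$. Its restriction $f_\eta$ to $\mathbb T$ satisfies (ii).

The function $h_n=(1-\theta_1)\theta f+\theta_1\tilde f$ equals $f$ near $0$, equals $\tilde f$ in $U'$, and equals $f_\eta$ on $\mathbb T$. Away from the nodes,

$$\bar\partial h_n=(1-\theta_1)f\,\bar\partial\theta+(\tilde f-\theta f)\,\bar\partial\theta_1.$$

This function vanishes outside $\Lambda\cup S_\delta$, and it is bounded on $S_\delta$ independently of $n$. Write $\tilde f-\theta f=(\tilde f-f)+(1-\theta)f$. Then (4.4) and the choice of $O$ give

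$$\int_{\Lambda\setminus S_\delta}|\bar\partial h_n|\,e^{nu}\,dA=O(e^{\varepsilon n}).\tag{4.5}$$

For $p,q\in V$, the function $h_npqz^{-n}$ is smooth on $\overline{\mathbb D}$ except for poles at $0$ and on $X$. Stokes' formula yields

$$\operatorname*{Res}_{z=0}\frac{fpq}{z^n}=\int_{\mathbb T}f_\eta\,pq\,z^{1-n}dm-\sum_{x\in X}\tau_x\frac{p(x)q(x)}{x^n}-\frac1\pi\int_{\mathbb D}\frac{pq}{z^n}\,\bar\partial h_n\,dA.$$

Let $\mathsf J$ be the matrix that reverses the order of the coordinates. The left side is $q^T\mathsf JL_n(f)p$, and the first term on the right is $q^T\mathsf JT_n(f_\eta)p$. Since $u=0$ on $X$, we have $|x|^{-n}=e^{tn+nv(x)}$ there. Put $\Xi=\operatorname{diag}(-\tau_x|x|^n/x^n)_{x\in X}$, so that $\|\Xi^{-1}\|=O(n)$. From (4.3) and (4.5) we obtain

$$\left|e^{-tn}q^T\mathsf J\big(L_n(f)-T_n(f_\eta)\big)p-(Wq)^T\Xi\,Wp\right|\le e^{-\varepsilon n+o(n)}\|p\|_*\|q\|_*,\qquad p,q\in V.\tag{4.6}$$

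*Step 4: Completing the square.* The error in (4.6) is small only in the stronger norm $\|\cdot\|_*$, so we absorb most of it into the main term. Regard it as a symmetric bilinear form on $\{(p,Wp):p\in V\}\subset\mathbb C^n\oplus\mathbb C^X$. Composing with the orthogonal projection onto this subspace extends it to a symmetric matrix

$$\begin{bmatrix}\Theta_0&\Theta_1^T\\ \Theta_1&\Theta_2\end{bmatrix}$$

of norm at most $e^{-\varepsilon n+o(n)}$. Put $\Xi_1=\Xi+\Theta_2$, so that $\|\Xi_1^{-1}\|=O(n)$. Let $W_0$ be the $k\times n$ matrix of $W|_{\mathcal P_n}$. A bilinear form that vanishes on $V\times V$ has rank at most $2\operatorname{codim}V$. Up to a matrix of that rank, therefore,

$$e^{-tn}\mathsf J\big(L_n(f)-T_n(f_\eta)\big)=(W_0+\Xi_1^{-1}\Theta_1)^T\,\Xi_1\,(W_0+\Xi_1^{-1}\Theta_1)+\big(\Theta_0-\Theta_1^T\Xi_1^{-1}\Theta_1\big).\tag{4.7}$$

Fix $c$ with $0<c<\min\{\varepsilon,\eta\log(1/r_0)\}$. The last bracket defines $\mathsf JN_n$, and $\|N_n\|\le e^{-cn}$ for large $n$.

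*Step 5: The main term is large.* Every $p$ in $\mathcal K=H^2\ominus B_nH^2$ has the form

$$p(z)=B_n(z)\sum_{x\in X}\frac{y_x}{z-x},\qquad y_x=\frac{p(x)}{B_n'(x)}.$$

By (4.2), $|y_x|\le e^{o(n)}\|Wp\|$. If $\sum_xy_xx^j=0$ for $0\le j<\eta n$, then

$$\|p\|^2=\sum_{j\ge\eta n}\Big|\sum_xy_xx^j\Big|^2\le r_0^{2\eta n}e^{o(n)}\|Wp\|^2.$$

Thus $\|Wp\|\ge4e^{cn}\|p\|$ on a subspace of $\mathcal K$ of codimension at most $\eta n+1$. Now $W=W\Pi$ on $H^2$. By Lemma 3.1(iv), the map $\Pi:\mathcal P_n\to\mathcal K$ has $k-o(n)$ singular values that are at least $\frac12$. Hence at most $2\eta n$ of the $k$ singular values of $W_0$ are below $2e^{cn}$. None is zero, because $W_0$ is a row-scaled Vandermonde matrix with $k\le n$.

Raise these singular values to $2e^{cn}$, which does not change the kernel, and then add $\Xi_1^{-1}\Theta_1$. Call the result $W_1$, and put

$$Z_n=\mathsf JW_1^T\Xi_1W_1.$$

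The matrix $\mathsf JZ_n$ differs from the first term on the right of (4.7) by rank at most $4\eta n$. This proves (4.1) and (i). The rank of $Z_n$ is $k$, and its nonzero singular values are at least $e^{2cn}/\|\Xi_1^{-1}\|\ge e^{cn}$.

The initial projection of $Z_n$ is that of $W_1$. It differs by $o(1)$ in norm from the initial projection $P$ of $W_0$, whose range is $P_n\mathcal K$. Since $P\Pi=P_n\Pi$, we have $\|P-\Pi\|_2^2=2k-2\|P_n\Pi\|_2^2=o(n)$. Finally, the range of $Z_n$ is the image of its initial space under $J$. This proves (iii). □

**Remark 4.2** The function $\tilde f$ is the classical contour-integral device for the trapezoidal rule [23]. See [24] for the view of quadrature nodes as approximations to a branch cut. The extremality of $D$ enters through (2.3). It makes the decay of the quadrature error match the growth of $e^{nu}$ on both sides of the cut at once.

## 5. Hermitian case

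In this section $f\in\mathcal A$, the function $b\in L^1(\mathbb T)$ is real, and $\lambda_1,\dots,\lambda_n$ are the eigenvalues of the matrix $H_n$ in (1.2). We let $D$ be any extremal domain, with harmonic measure $\omega$ and density $w$ as in (1.5). We put $\sigma=2\operatorname{Re}f+b$ on $\mathbb T$.

**Theorem 5.1** For every $F\in C_0(\mathbb R)$,

$$\frac1n\sum_{j=1}^nF(\lambda_j)\to\int_{\mathbb T}F(\sigma)\,w\,dm.\tag{5.1}$$

For $0\le y\le\frac12$, the diagonal entries of $F(H_n)$ satisfy

$$\frac1n\sum_{j\le yn}F(H_n)_{jj}\to\int_{\mathbb T}F(\sigma)\Big(y-\frac{1-w}2\Big)^+dm.\tag{5.2}$$

**Theorem 5.2** The function $\mathcal E$ in (2.1) is continuously differentiable on $[0,\infty)$. The function $\kappa=-\mathcal E'/2$ satisfies $\kappa(0)=\omega(\mathbb D)=1-\int w\,dm$. For every $t>0$,

$$\frac1n\#\{j:\lambda_j>e^{tn}\}\to\frac{\kappa(t)}2,\qquad\frac1n\#\{j:\lambda_j<-e^{tn}\}\to\frac{\kappa(t)}2.\tag{5.3}$$

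For every nonreal $\lambda$,

$$|\det(H_n-\lambda I)|^{1/n^2}\to r(D)^{-1/2}.\tag{5.4}$$

Some comments precede the proofs.

**Remarks 5.3**

(i) If $f$ is single-valued in $\mathbb D$ minus a finite set, then $r(D)=1$, $\nu=0$, and $w=1$. This includes (1.3). It also includes $K_n(\rho)$ with $\rho>1$, for which $\sigma(e^{i\vartheta})=(1-\rho^2)/(1-2\rho\cos\vartheta+\rho^2)$ is the continued symbol of [10].

(ii) Conversely, if $\kappa(0)=0$, then $u=\psi_0>0$ in $\mathbb D$, and $E$ is finite by Theorem 2.3(ii). So whenever $f$ branches in $\mathbb D$, the limit measure in (5.1) has mass less than $1$. No choice of symbol can then restore (1.3).

(iii) Formula (5.2) explains the factor $w$. On average, the eigenvectors associated with a frequency $\xi$ avoid the first $n(1-w(\xi))/2$ coordinates and, by symmetry, the last ones. They occupy the middle $nw(\xi)$ coordinates.

Both proofs start from the same splitting. For each $t\ge0$, fix a minimal $t$-pair with measure $\nu_t$, using the given $D$ when $t=0$. Apply Theorem 4.1, and let $k=\operatorname{rank}Z_n$. By Lemma 3.1(iv), Lemma 3.3 applies to $Z_n$ and $Z_n^*$. We obtain

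$$H_n=T_n(2\operatorname{Re}f_\eta+b)+e^{tn}(Z+N)+R,\qquad\|N\|\le2e^{-cn},\quad\operatorname{rank}R\le C\eta n.\tag{5.5}$$

All terms are Hermitian. From now on, $C$ denotes constants independent of $\eta$ and $n$. The matrix $Z$ has rank $2k-o(n)$, and its nonzero eigenvalues have modulus at least $e^{cn}/2$. The projection onto its kernel in $\mathcal P_n$ is

$$P\simeq P_n-\Pi-\Pi'.\tag{5.6}$$

*Proof of Theorem 5.1:* Take $t=0$. Let $b_\eta$ be a bounded truncation of $b$ with $m\{b_\eta\ne b\}\le\eta$ and $\int|b-b_\eta|\,dm\le\eta^2$. Then $\|T_n(b-b_\eta)\|_1\le\eta^2n$, so at most $\eta n$ singular values of this matrix exceed $\eta$. Put $\sigma_\eta=2\operatorname{Re}f_\eta+b_\eta$. By (5.5) and Lemma 3.2(i), for large $n$,

$$\|F(H_n)-F(T_n(\sigma_\eta)+Z)\|_1\le\varepsilon_F(C\eta)\,n.$$

By (5.6) and Lemma 3.1(i), $P\sigma_\eta\simeq\sigma_\eta P$. Hence $(P\sigma_\eta P)^j\simeq\sigma_\eta^jP$ for $j\ge1$. Lemma 3.2(ii) and polynomial approximation of $F$ on a bounded interval give

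$$F(T_n(\sigma_\eta)+Z)\simeq PF(P\sigma_\eta P)P\simeq F(\sigma_\eta)P.$$

By (5.6) and Lemma 3.1,

$$\frac1n\operatorname{tr}\big(F(\sigma_\eta)P\big)\to\int F(\sigma_\eta)(1-2\beta)\,dm,\qquad\frac1n\operatorname{tr}\big(F(\sigma_\eta)PP_{\lfloor yn\rfloor}\big)\to\int F(\sigma_\eta)(y-\beta)^+dm.$$

Finally, $m\{\sigma_\eta\ne\sigma\}\le2\eta$, and $\int|1-2\beta-w|\,dm=\nu_0(\mathbb D\setminus\gamma)<\eta$. Letting $\eta\to0$ proves (5.1) and (5.2). □

*Proof of Theorem 5.2:* Define $\kappa(t)=\nu_t(\mathbb D)$ for the moment; we identify it with $-\mathcal E'(t)/2$ below. Thus $\kappa(0)=\omega(\mathbb D)$.

Fix $t\ge0$ and $\eta$. The quadratic form of $Z_n+Z_n^*$ vanishes on $\ker Z_n$, which has codimension $k$. So this matrix has at most $k$ eigenvalues of each sign, and $Z$ has $k-o(n)$ of each sign. The Toeplitz term in (5.5) has norm $O(n)$. By Weyl's inequalities, whenever $s>0$ and $|s-t|<c$,

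$$\limsup_{n\to\infty}\left|\frac1n\#\{j:\pm\lambda_j>e^{sn}\}-\frac{\kappa(t)}2\right|\le C\eta.\tag{5.7}$$

Taking $s=t>0$ and letting $\eta\to0$ gives (5.3). Substituting (5.3) back into (5.7) shows that $\kappa$ is continuous on $[0,\infty)$.

Next, let $s,t\ge t_0>0$, and choose a real $\varphi\in C_c^\infty(\mathbb D)$ equal to $1$ on $\{|z|\le e^{-t_0}\}$. This disc contains $\operatorname{supp}\nu_t$, because $\psi_t=v\ge0$ on that support. If $(D',v)$ is the chosen minimal $t$-pair, then $(D',(v-(s-t)\varphi)^+)$ is an $s$-pair. Therefore

$$\mathcal E(s)\le\mathcal E(t)-2(s-t)\kappa(t)+(s-t)^2\|\varphi\|_\nabla^2.$$

Interchanging $s$ and $t$ and using the continuity of $\kappa$, we get $\mathcal E'=-2\kappa$ on $(0,\infty)$.

To reach $t=0$, let $v'$ and $\nu'$ be the function and measure that (1.5) associates with $D'$. Since $v\ge\psi_0-t$ almost everywhere with respect to $\nu'$,

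$$\mathcal E(0)\ge\mathcal E(t)=\|v\|_\nabla^2\ge2\int v\,d\nu'-\|v'\|_\nabla^2\ge\|v'\|_\nabla^2-2t\ge\mathcal E(0)-2t.$$

So $\mathcal E$ is continuous at $0$, and $\mathcal E'=-2\kappa$ on $[0,\infty)$. For large $t$, a small disc with $v=0$ is a $t$-pair, and $\mathcal E(t)=0$.

For nonreal $\lambda$, we have $\log|\det(H_n-\lambda I)|=\sum_j\log^+|\lambda_j|+O(n)$. Also $\|H_n\|\le e^{O(n)}$. By dominated convergence,

$$\frac1{n^2}\sum_j\log^+|\lambda_j|=\int_0^\infty\frac{\#\{j:|\lambda_j|>e^{tn}\}}n\,dt\to\int_0^\infty\kappa(t)\,dt=\frac{\mathcal E(0)}2.$$

This is (5.4). □

## 6. Non-Hermitian case: Singular values

Now let $f,g\in\mathcal A$, let $b\in L^1(\mathbb T)$ be complex, and let $s_1,\dots,s_n$ be the singular values of

$$M_n=L_n(f)+L_n(g)^*+T_n(b).$$

Choose an extremal domain for each of $f$ and $g$. Denote the corresponding quantities of Section 5 by $w_f,\kappa_f$ and $w_g,\kappa_g$, and put $\sigma=f+\bar g+b$ on $\mathbb T$. The following extension of the Avram–Parter theorem contains an additional atom at zero.

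**Theorem 6.1** For every $F\in C_0[0,\infty)$,

$$\frac1n\sum_{j=1}^nF(s_j)\to\int_{\mathbb T}F(|\sigma|)\min(w_f,w_g)\,dm+\frac{F(0)}2\int_{\mathbb T}|w_f-w_g|\,dm.\tag{6.1}$$

For every $t>0$,

$$\frac1n\#\{j:s_j>e^{tn}\}\to\frac{\kappa_f(t)+\kappa_g(t)}2.\tag{6.2}$$

*Proof:* Apply Theorem 4.1 to $f$ and to $g$, and apply Lemma 3.3 to the resulting matrices $Z_n^f$ and $(Z_n^g)^*$. This gives the analogue of (5.5), with Toeplitz term $T_n(f_\eta+\bar g_\eta+b)$ and with $\operatorname{rank}Z=\operatorname{rank}Z_n^f+\operatorname{rank}Z_n^g-o(n)$. For $t>0$, Weyl's inequalities for singular values give (6.2) on letting $\eta\to0$.

Let $t=0$, truncate $b$ as before, and put $\sigma_\eta=f_\eta+\bar g_\eta+b_\eta$. The projections onto $\ker Z$ and $\ker Z^*$ have equal rank, and they are

$$P\simeq P_n-\Pi_f-\Pi_g',\qquad Q\simeq P_n-\Pi_g-\Pi_f'.$$

Extend $F$ evenly, and apply Lemma 3.2 to the Hermitian dilations $\left[\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right]$ of the matrices $A$ involved. Up to an error that tends to zero with $\eta$, we may then replace the $s_j$ in (6.1) by the singular values of $Q\sigma_\eta P:\ker Z\to\ker Z^*$.

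By Lemma 3.1, $P$ and $Q$ commute with $\sigma_\eta$ and $\bar\sigma_\eta$ up to $\simeq$, and

$$PQ\simeq QP\simeq P_n-(\Pi_f+\Pi_g-\Pi_f\Pi_g)-(\Pi_f'+\Pi_g'-\Pi_f'\Pi_g').$$

For $j\ge1$, it follows that $(P\bar\sigma_\eta Q\sigma_\eta P)^j\simeq|\sigma_\eta|^{2j}PQ$, and so

$$\frac1n\operatorname{tr}(P\bar\sigma_\eta Q\sigma_\eta P)^j\to\int|\sigma_\eta|^{2j}\big(1-2\max(\beta_f,\beta_g)\big)\,dm.$$

The moment of order zero is $\frac1n\operatorname{tr}P\to\int(1-\beta_f-\beta_g)\,dm$. It exceeds the value of the last displayed integral at $j=0$ by $\int|\beta_f-\beta_g|\,dm$. The singular values in question are bounded, so these moments determine their limit law, and the excess is an atom at zero. As $\eta\to0$, we have $1-2\beta_f\to w_f$ and $1-2\beta_g\to w_g$ in $L^1$, and $m\{\sigma_\eta\ne\sigma\}\to0$. This gives (6.1). □

## 7. One branch point: Simple formulas

**Proposition 7.1** Let $\rho>1$ and $f\in\mathcal A$. Suppose that $\Sigma\cap\mathbb D=\{1/\rho\}$ and that $f$ is not single-valued in $\mathbb D\setminus\{1/\rho\}$. Then $D=\mathbb D\setminus[1/\rho,1)$ is extremal, and

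$$r(D)=\frac{4\rho}{(1+\rho)^2},\qquad w(\xi)=\sqrt\rho\,\left|\frac{1-\xi}{1-\rho\xi}\right|,\qquad\kappa(0)=\frac2\pi\arcsin\frac{\rho-1}{\rho+1}.\tag{7.1}$$

*Proof:* The domain $D$ is admissible by the monodromy theorem. Take any admissible domain, remove $1/\rho$, and fill the holes that do not contain $1/\rho$. The resulting domain $D'$ is admissible, and the inner radius has not decreased. If a hole remained, every loop in $\mathbb D\setminus\{0,1/\rho\}$ would be homotopic to one in $D'\setminus\{0\}$, and $f$ would be single-valued. So $D'$ is simply connected.

Apply Koebe's one-quarter theorem to the image of $D'$ under the univalent map $z/(1+z)^2$. This image omits $\rho/(1+\rho)^2$, so $r(D')\le4\rho/(1+\rho)^2$. Equality holds for $D$, whose image is the plane cut along $[\rho/(1+\rho)^2,\infty)$.

The map $x=(z+1/z)/2$ takes $D$ onto the complement of $[-1,d]$ in the sphere, where $d=(\rho+1/\rho)/2$. It carries $\omega$ to the arcsine law $dx/\big(\pi\sqrt{(x+1)(d-x)}\big)$. Substituting $x=\cos\vartheta$ and using the symmetry of $D$, we find $w(e^{i\vartheta})^2=(1-\cos\vartheta)/(d-\cos\vartheta)$. The mass of $[1,d]$ is $\kappa(0)$. These are the remaining formulas in (7.1). □

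**Example 7.2** Consider the average of Kac–Murdock–Szegő matrices

$$A_n(\rho)=\int_0^1K_n(s\rho)\,ds=\left[\frac{\rho^{|j-k|}}{|j-k|+1}\right]_{j,k=1}^n,\qquad f(z)=-\frac{\log(1-\rho z)}{\rho z}-\frac12.$$

For $\rho>1$, Theorems 5.1 and 5.2 apply with the values (7.1). For $\rho=3$, one sixth of the eigenvalues are exponentially large and positive in the limit, and one sixth are exponentially large and negative.

For nonreal $\rho$ with $|\rho|>1$, we have $A_n(\rho)=L_n(f)+L_n(g)^*$ with $g(z)=\overline{f(\bar z)}$. By rotating (7.1), we see that $w_f$ vanishes only at $|\rho|/\rho$, and $w_g$ only at the conjugate point. So $w_f\ne w_g$. Taking $b=-\lambda$ in Theorem 6.1 shows that, for every $\lambda\in\mathbb C$, a positive proportion of the singular values of $A_n(\rho)-\lambda I$ tends to zero. For $K_n(\rho)$ itself, $w_f=w_g=1$ and the additional atom is absent.

**Example 7.3** Let the entries of $H_n$ be the Catalan numbers $C_{|j-k|}$. Then $f(z)=(1-\sqrt{1-4z})/(2z)-\frac12$, and Proposition 7.1 applies with $\rho=4$. The limiting proportion of exponentially large eigenvalues is $\frac2\pi\arcsin\frac35\approx0.41$. For nonreal $\lambda$, we have $|\det(H_n-\lambda I)|^{1/n^2}\to5/4$.

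## 8. Discussion

Within the class $\mathcal A$, the principle observed for $K_n(\rho)$ survives in a modified form. The analytic continuation of the symbol still supplies the limiting values of the bounded eigenvalues. An extremal domain selects the branch, and harmonic measure supplies the weights. Three limitations should be noted.

(i) A growth bound on the entries cannot replace the continuation hypothesis. Take $b=0$ and $f=\sum_i(2z)^{k_i}$, where $k_{i+1}/k_i\to\infty$. For $n=2k_i$, all eigenvalues of $H_n$ have modulus asymptotic to $2^{n/2}$. For $n=k_{i+1}$, we have $\|H_n\|=e^{o(n)}$. So the limits in (5.3) need not exist.

(ii) Our theorems concern distributions, and they leave $o(n)$ eigenvalues uncontrolled. They give no exact count for fixed $n$ like the one that [10] gives for $K_n(\rho)$ with real $\rho$.

(iii) In the non-Hermitian case we have determined the distribution of the singular values, but not that of the eigenvalues. The atom at zero in (6.1) obstructs the usual passage from one to the other through logarithmic potentials. The theory of two-point Padé approximants [14], [15] suggests that the unit circle must then be deformed together with the cuts. We leave this problem open.
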